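# FOLLOW-UP WITHOUT THE LATENTS: EXACT RESAMPLING OF CENSORED COHORTS AND ITS OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator of both the event time and the censoring time can multiply the second by λ and return a cohort with different follow-up. This has been presented as an operation that no model of the observed pair admits. We ask how many black-box draws of the observed pair it takes to perform it exactly. No bounded number suffices, but a random number does, through a procedure that fits nothing and that we call the relay. For one record, horizon τ and λ > 1, the relay uses $1+\int_0^\tau G(t/\lambda)\,d(1/G(t))$ draws on average, where $G$ is the censoring survival function. We prove that no exact procedure uses fewer at any law, even one designed for that law. The optimal cost therefore jumps at λ = 1, and it is infinite without a horizon if everyone eventually drops out. For $m$ records the cost is $\rho m$ to first order, with $\rho=\max_{t\le\tau}G(t/\lambda)/G(t)$. We determine the second term with its constant. It has order $1$, $m^{1/3}$ or $m^{1/2}$ according as the maximum lies at the horizon, at a non-degenerate interior point, or at several points. The relay attains all three constants.

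## 1 INTRODUCTION

A right-censored record consists of $Y=\min(T,C)$ and $E=\mathbf 1\{T\le C\}$, where the event time $T$ and the censoring time $C$ are independent. FATUM (Anonymous, 2027) fits a diffusion to both latent times, which lets it slow the censoring clock by a factor λ. Up to an analysis horizon τ, the new record is

$$Y'=\min(T,\lambda C,\tau),\quad\text{with its cause: event, dropout or horizon.}\tag{1}$$

Its authors argue that a model of $(Y,E)$ cannot do this, since such a model can only truncate its records.

The law of $(Y,E)$ does identify the law of (1) (Peterson, 1977), so many draws would approximate it. That leaves the question of what access to the latents saves. *Can a black-box sampler of the observed pair produce (1) exactly, and what is the least number of calls?*

**Contributions.** ***An exact resampler.*** The relay turns independent observed records into independent records of the form (1) without knowing either hazard (Theorem 1).

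***The exact cost of one record.*** An identity writes the cost of every exact resampler as the relay's cost plus a non-negative term. One procedure is thus optimal at all laws simultaneously (Theorem 2).

***The cost of a cohort to second order.*** We find the $\sqrt m$ term of the optimal cost at every law (Theorem 3). In the two regular cases where it vanishes, we find the term that replaces it (Theorem 4).

## 2 BACKGROUND

Let $h_T,h_C$ be the hazards of $T,C$, let $S,G$ be their survival functions, and put $H=SG$. Covariates are held fixed. Write $P$ for the law of $(Y,E)$ and $Q$ for the law of (1). Under $Q$, dropout has hazard $h_\lambda(t)=h_C(t/\lambda)/\lambda$. For $t\le\tau$ put

$$H_\lambda(t)=Q(Y'\ge t)=S(t)G(t/\lambda),\qquad r(t)=\frac{H_\lambda(t)}{H(t)}=\frac{G(t/\lambda)}{G(t)},\qquad \rho=\max_{[0,\tau]}r.$$

We take $1<\lambda\le\infty$, where $\lambda=\infty$ removes dropout. This also covers $\lambda<1$: the identity $\min(T,\lambda C,\tau)=\lambda\min(C,T/\lambda,\tau/\lambda)$ gives the same problem with the channels exchanged.

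The construction rests on **Ignatov's theorem** (see Goldie & Rogers, 1984). Let $Y_1,Y_2,\dots$ be i.i.d. with continuous survival function $H$, and call $j_i=\#\{k\le i:Y_k\ge Y_i\}$ the *rank* of $Y_i$. Then the sets $\{Y_i:j_i=j\}$, $j\ge1$, are independent Poisson processes with mean measure $-d\log H$.

### 2.1 RELATED WORK

*Resampling censored data* usually goes through estimated curves and inherits their error (Efron, 1981; Chen et al., 2026). Continuing a censored subject with someone still at risk is the idea of redistribution to the right (Efron, 1967) and of risk-set imputation (Taylor et al., 2002). For one record and $\lambda=\infty$, the relay is a sequential form of that idea.

*Comparison of experiments* has been studied for censored data (Hollander et al., 1987) and for sequential sampling (Greenshtein, 1996). The leading term $\rho m$ is what a comparison of Fisher informations suggests. Our subject is the cost beyond it.

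*Bernoulli factories* (Keane & O'Brien, 1994) simulate one coin exactly from another. The closest optimality results, by Huber (2016) and Mendo (2019), hold up to constant factors. Mendo's lower bound is the sequential Cramér–Rao inequality of Wolfowitz (1947). Here that inequality can give no more than $\rho m$, because $H_\lambda(t)\le\rho H(t)$ and $H_\lambda(\lambda t)\le H(t)$ bound the information in an output by ρ times that in an input. Theorems 2–4 go past this bound. We know of no earlier determination of these costs.

## 3 METHOD

### 3.1 EXACT RESAMPLERS

**Definition 1.** A *resampler* reads i.i.d. inputs $(Y_i,E_i)$, may use an independent random seed, and returns $m$ records at a stopping time $N$. It is *exact* if $N<\infty$ almost surely and its output has law $Q^{\otimes m}$, for every pair of hazards satisfying (A1) of Appendix A. The *optimal cost* at a given law is
$$c_m=\inf\{\mathbb EN:\ \text{exact resamplers}\}.$$

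The infimum is taken separately at each law. A competitor may be tuned to the true hazards, provided it remains exact at the others.

Write $R_n(t)=\#\{i\le n:Y_i\ge t\}$ for the number of inputs at risk, and $K(t)$ for the number of outputs with $Y'\ge t$. Both are left-continuous.

### 3.2 THE RELAY

An input event at $Y_i$ *proposes* an event at time $Y_i$. An input dropout at $Y_i$ proposes a dropout at time $\lambda Y_i$. Each proposal carries the rank $j_i$ of its input.

**Algorithm 1 (the relay).** For $n=1,2,\dots$:

1. Set $k=m$. Scan the proposals of the first $n$ inputs in increasing time, up to τ.
2. When a proposal has rank at most $k$, accept it as a record and decrease $k$ by one.
3. At τ, add $k$ horizon records. Let $K_n$ be the at-risk count of these $m$ records.
4. If $K_n\le R_n$ on $[0,\tau]$, return the records in uniformly random order and stop.

**Theorem 1 (Exactness).** *The relay is exact, and it stops at the first $n$ for which $K\le R_n$ on $[0,\tau]$. For $n\ge\rho m$,*

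$$\mathbb P(N>n)\le4\exp\Big(-\frac{H(\tau)^2(n-\rho m)^2}{2n}\Big).\tag{2}$$

*In particular $\mathbb EN\le\rho m+O(\sqrt m)$.*

Proof in Appendix B.1. The inputs may also be $n$ real patients, in which case (2) bounds the chance of running out.

### 3.3 THE COST OF ONE RECORD

Exactness is a condition on laws, but it constrains every run.

**Lemma 1 (Pathwise constraints).** *For every exact resampler, almost surely:*

*(i) $K(t)\le R_N(t)$ for all $t\le\tau$;*

*(ii) every output event time is an event time of one of the first $N$ inputs.*

*Consequently $c_m\ge\rho m$.*

**Theorem 2 (Cost identity).** *Let $m=1$. Every exact resampler with $\mathbb EN<\infty$ satisfies*

$$\mathbb EN=1+\int_0^\tau r(t)h_C(t)\,dt+\mathbb E\,\frac{R_N(Y')-1}{H(Y')}.\tag{3}$$

*The last term is non-negative, and it is zero for the relay. Hence at every law the relay attains*

$$c_1=1+\int_0^\tau G(t/\lambda)\,d\Big(\frac1{G(t)}\Big).$$

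**Corollary 1.**

*(i) For $\lambda=\infty$ and every $m$, $c_m=m/G(\tau)$.*

*(ii) As $\lambda\downarrow1$, $c_1$ decreases to $1-\log G(\tau)$, although one call suffices at $\lambda=1$. For $\lambda>1$, no exact resampler has a deterministic bound on its number of calls.*

*(iii) With no horizon and $1<\lambda<\infty$, the relay is still exact. If $G(\infty)=0$, every exact resampler then has $\mathbb EN=\infty$.*

Proofs in Appendices B.2 and B.3.

**Takeaway.** The claim that the observed pair cannot rescale follow-up holds for a bounded number of calls and fails for a random number.

### 3.4 THE COST OF A COHORT

The records of a cohort can share inputs. The remaining cost depends on the set $\mathcal M=\{t\le\tau:r(t)=\rho\}$ of times at which inputs are scarcest.

**Theorem 3 (Every law).** *Both $c_m$ and the relay's expected cost equal*

$$\rho m+\sqrt m\;\mathbb E\max_{t\in\mathcal M}\mathcal G(t)+o(\sqrt m),$$

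*where $\mathcal G$ is a continuous centred Gaussian process on $\mathcal M$ with*

$$\mathbb E\big(\mathcal G(t)-\mathcal G(s)\big)^2=2\rho\int_{\max(s,\,t/\lambda)}^t\frac{h_C(y)}{H(y)}\,dy,\qquad s<t.\tag{4}$$

When $\mathcal M$ is a single point, the $\sqrt m$ term vanishes. To state what replaces it, let $\mu=\mathbb E\max_{x\in\mathbb R}(W(x)-x^2/2)$ for a two-sided standard Brownian motion $W$. This constant is familiar from maxima of processes whose mean has an interior peak (Barbour, 1975; Daniels & Skyrme, 1985). Its value is $0.99619\ldots$ (Janson et al., 2010).

**Theorem 4 (A unique maximum).** *Assume (A2), so that $\mathcal M=\{t_0\}$. Put $d=h_C(t_0)$, $u=h_\lambda(t_0)$ and $v=H_\lambda(t_0)$.*

*(a) If $t_0=\tau$ and $d>u$, then*
$$c_m=\rho m+\frac{u}{(d-u)H(\tau)}+o(1).$$

*(b) If $t_0<\tau$ and $\rho-r(t)\sim\frac12\rho\kappa(t-t_0)^2$ as $t\to t_0$, with $\kappa>0$, then*
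$$c_m=\rho m+\frac{\mu}{H(t_0)}\Big(\frac{4vd^2}{\kappa}\Big)^{1/3}m^{1/3}+o(m^{1/3}).$$

*In both cases the relay's expected cost has the same expansion.*

Proofs in Appendices B.4–B.6.

Since $r'=r(h_C-h_\lambda)$, case (a) applies whenever $t\,h_C(t)$ is strictly increasing. This includes Weibull, log-normal and log-logistic dropout. For those laws, the relay's excess over the optimum for the *whole cohort* tends to zero.

**Takeaway.** Output events near $t_0$ are copies of input events, so their fluctuations cancel. Output dropouts near $t_0$ are governed by the censoring hazard at $t_0/\lambda$, and we show that they must be asymptotically independent of the input dropouts near $t_0$. The second term pays for that mismatch.

## 4 RESULTS FOR THREE DROPOUT LAWS

Take $\lambda=2$, $\tau=4$, and any continuous positive event hazard with $S(\infty)=0$. The three laws of Table 1 all have $\rho=2$, so the information bound cannot separate them.

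Table 1: **The cost of doubling the censoring time.**

| $h_C(t)$ | $\mathcal M$ | Leading term of $c_m-2m$ |
|---|---|---|
| $\frac12\log2$ | $\{4\}$ | $4/S(4)$ |
| $(4\log2)\,e^{-t}$ | $\{\log4\}$ | $\mu\,(1024\log2)^{1/3}\,S(\log4)^{-2/3}\,m^{1/3}$ |
| $\mathbf 1\{t\ge1\}/t$ | $[2,4]$ | $\big(\frac8\pi\int_2^4dt/S(t)\big)^{1/2}\,m^{1/2}$ |

In the first row a single record costs exactly $c_1=3$ calls. In the third, $t/\lambda\le s$ for all $s,t\in\mathcal M$, so $\mathcal G$ has the increments of a time-changed Brownian motion and the reflection principle gives the constant.

## 5 DISCUSSION AND CONCLUSION

A sampler of the observed pair can rescale follow-up exactly. Access to the latents reduces the number of calls from $c_m$ to $m$, and Theorems 2–4 measure that saving. The relay attains these values without knowing which regime it is in.

Exactness is relative to the sampler's own law, so errors in a fitted sampler pass to the output. Continuous covariates require a sampler that can be called repeatedly at one covariate value. Nothing here extrapolates to times at which no input is at risk. The exact value of $c_m$ for fixed $m\ge2$ and finite λ remains open, and we do not claim that the relay attains it.

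## APPENDIX A ASSUMPTIONS

(A0) and (A1) hold throughout. Only Theorem 4 uses (A2), and only at the law where the cost is evaluated.

- **(A0)** $T$ and $C$ are independent.
- **(A1)** The hazards are non-negative and integrable on bounded intervals, and $\int_0^\infty(h_T+h_C)=\infty$. Thus $Y$ is finite, and $H$ is continuous and positive.
- **(A2)** $\lambda<\infty$, both hazards are continuous and positive on $(0,\tau]$, and $r$ has a unique maximiser $t_0\in(0,\tau]$.

## APPENDIX B PROOFS

Implied constants may depend on the law, λ and τ, but not on $m$. We use the DKW inequality in the form of Massart (1990): an empirical distribution function of $n$ points satisfies $\mathbb P(n\|F_n-F\|_\infty>x)\le2e^{-2x^2/n}$.

### B.1 THEOREM 1: EXACTNESS OF THE RELAY

*Step 1 (the infinite scan).* Ranks depend only on the $Y_i$. Given these, the $E_i$ are independent, with event probabilities $(h_T/(h_T+h_C))(Y_i)$. By Ignatov's theorem and Poisson marking, the event and dropout proposals of the different ranks are independent Poisson processes, with intensities $h_T$ and $h_\lambda$ respectively.

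Run the scan on the whole infinite input, and call its at-risk count $K_\infty$. While the counter equals $k$, the scan accepts events at rate $kh_T$ and dropouts at rate $kh_\lambda$. These are the jump rates of $m$ independent $Q$-records listed by exit time. A uniform shuffle therefore has law $Q^{\otimes m}$.

*Step 2 (stopping).* The scan of $n$ inputs agrees with the infinite scan until the latter first accepts a proposal from an input $i>n$. If this happens at time $t$, then $t\ge Y_i$ and

$$K_n(t)=K_\infty(t)\ge j_i>R_n(Y_i)\ge R_n(t).$$

So if either $K_n\le R_n$ or $K_\infty\le R_n$, there is no such time and the two scans coincide. Hence $N=\min\{n:K_\infty\le R_n\}$, and the relay returns the records of the infinite scan. This $N$ is finite because $R_n(\tau)\to\infty$.

*Step 3 (the tail).* Put $x=(n-\rho m)H(\tau)$, so that $nH-mH_\lambda\ge x$ on $[0,\tau]$. If $N>n$, then $K(t)>R_n(t)$ for some $t$. Thus $\|K-mH_\lambda\|_\infty$ or $\|R_n-nH\|_\infty$ exceeds $x/2$. DKW and $m\le n$ give (2), and summing over $n$ bounds the mean. □

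### B.2 LEMMA 1: THE PATHWISE CONSTRAINTS

Part (i) compares orders of vanishing, as does the necessary condition of Keane & O'Brien (1994).

*Part (i).* Fix $t\in(0,\tau]$. Suppose that $\{N=n,\ R_n(t)=k,\ K(t)>k\}$ has positive probability. For small $\delta>0$, so does its subevent $A$ on which none of the first $n$ inputs exits in $[t-\delta,t)$.

Add a constant to $h_T$ on that interval, so that survival past $t$ is multiplied by $\epsilon\in(0,1)$. The new input law equals $P$ on $\{Y<t-\delta\}$ and $\epsilon P$ on $\{Y\ge t\}$. Since $A$ depends only on the seed and the first $n$ inputs, its new probability is $\epsilon^k\mathbb P(A)$.

Exactness at the new law bounds the probability of $\{K(t)>k\}$ by $\binom m{k+1}\epsilon^{k+1}$. This is a contradiction as $\epsilon\to0$. Taking rational $t$ and using left-continuity gives (i) on $(0,\tau]$, and $t\downarrow0$ covers $t=0$.

*Part (ii).* Suppose it fails. Then for some $n$ and some rational interval $I$, with positive probability $N=n$, an output event lies in $I$, and none of the first $n$ inputs is an event in $I$. Set $h_T=0$ on $I$. The new input law dominates $P$ on all records other than events in $I$, so this outcome keeps positive probability. But the new output law has no events in $I$.

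Finally, Wald's identity and (i) give $H(t)\,\mathbb EN=\mathbb ER_N(t)\ge mH_\lambda(t)$ for every $t\le\tau$. □

### B.3 THEOREM 2 AND COROLLARY 1

Put $b_T(t)=\int_0^th_T/H$ and $b_C(t)=\int_0^th_C/H$, so that $1/H=1+b_T+b_C$. Define

$$\phi_t(y)=\frac{\mathbf 1\{y\ge t\}}{H(t)}-1,\qquad \gamma(t,y)=b_T(y\wedge t)+b_C\big((y/\lambda)\wedge t\big).$$

*Step 1 (tilting the input).* Let $\phi=\sum_j\theta_j\phi_{t_j}$ be a finite combination with $t_j\le\tau$. For small $|\epsilon|$, $P_\epsilon=(1+\epsilon\phi(Y))P$ is a probability law with survival function

$$H_\epsilon(y)=H(y)\Big[1+\epsilon\sum_j\theta_j\Big(\frac1{H(y\wedge t_j)}-1\Big)\Big].$$

Its cause-specific hazards are $h_T$ and $h_C$, both multiplied by

$$\frac{(1+\epsilon\phi(y))H(y)}{H_\epsilon(y)}=1-\epsilon\sum_j\theta_j\frac{\mathbf 1\{y<t_j\}}{H(y)}+O(\epsilon^2).$$

The remainder is uniform in $y$, and the factor equals one after τ. Hence $P_\epsilon$ comes from hazards satisfying (A1). Integrating them gives, for $y\le\tau$,

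$$Q_\epsilon(Y'\ge y)=H_\lambda(y)\Big[1+\epsilon\sum_j\theta_j\gamma(t_j,y)+O(\epsilon^2)\Big].\tag{5}$$

*Step 2 (differentiating exactness).* Take $\phi=\phi_t$ and $A=\{Y'\ge y\}$. Use exactness at $P_\epsilon$, then $e^z\ge1+z$ and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. This gives

$$Q_\epsilon(A)=\mathbb E\Big[\mathbf 1_A\prod_{i\le N}(1+\epsilon\phi_t(Y_i))\Big]\ge Q(A)+\epsilon\,\mathbb E\Big[\mathbf 1_A\sum_{i\le N}\phi_t(Y_i)\Big]-\epsilon^2\|\phi_t\|_\infty^2\,\mathbb EN.$$

The inequality holds for both signs of ε, so its linear term must match that of (5):

$$\mathbb E\Big[\mathbf 1\{Y'\ge y\}\Big(\frac{R_N(t)}{H(t)}-N\Big)\Big]=H_\lambda(y)\,\gamma(t,y).\tag{6}$$

*Step 3 (choosing the tilt from the output).* Take a grid $0<t_1<\dots<t_J=\tau$ with $t_{j+1}\le\lambda t_j$. On $\{Y'\ge t_1\}$, let $\underline Y$ be the last grid point not exceeding $Y'$. Put $f_j=H_\lambda(t_j)b_C(t_j/\lambda)$ and $f_{J+1}=0$.

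Apply (6) with $t=y=t_j$ and, if $j<J$, subtract (6) with $t=t_j$ and $y=t_{j+1}$. Because $t_{j+1}/\lambda\le t_j$, the result is

$$\mathbb E\Big[\mathbf 1\{\underline Y=t_j\}\Big(\frac{R_N(t_j)}{H(t_j)}-N-b_T(t_j)\Big)\Big]=f_j-f_{j+1}.$$

The sum over $j$ equals $f_1$. Let $t_1$ and the mesh tend to zero. Then $f_1\to0$ and $\underline Y\to Y'$ from below. Left-continuity of $R_N$ and dominated convergence give

$$\mathbb EN=\mathbb E\Big[\frac{R_N(Y')}{H(Y')}-b_T(Y')\Big]=1+\mathbb E\,b_C(Y')+\mathbb E\,\frac{R_N(Y')-1}{H(Y')}.$$

Since $\mathbb E\,b_C(Y')=\int_0^\tau H_\lambda h_C/H$, this is (3).

Lemma 1 gives $R_N(Y')\ge1$. By Theorem 1 the relay has finite mean cost and stops at the first input with $Y_i\ge Y'$, so it has $R_N(Y')=1$. □

*Proof of Corollary 1.* For $\lambda=\infty$ we have $c_1=1/G(\tau)=\rho$, and $\rho m\le c_m\le mc_1$ gives (i).

The limit in (ii) follows from $r\downarrow1$. Moreover $c_m\ge c_1\ge1-\log G(\tau)$, which is unbounded over the laws in (A1).

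For (iii), Steps 1 and 2 of B.1 still apply, because $K_\infty$ vanishes after a finite time and $H>0$. Capping the outputs of any exact resampler at τ gives $\mathbb EN\ge1-\log G(\tau)$ for every τ. □

### B.4 THREE TOOLS FOR COHORTS

*A pathwise formula.* Consider an exact resampler with $\mathbb EN<\infty$. Put

$$V=R_N-K,\qquad \tilde R_n=R_n-nH,\qquad \tilde K=K-mH_\lambda,\qquad Z=(\tilde K-\tilde R_N)/H.$$

By Lemma 1,

$$V(t)/H(t)=N-mr(t)-Z(t)\ge0.\tag{7}$$

For the relay, $V$ has a zero: by minimality of $N$, some $t$ satisfies $R_{N-1}(t)<K(t)\le R_N(t)$. For any $t_0\in\mathcal M$, Wald's identity gives

$$\mathbb EV(t_0)=H(t_0)\,(\mathbb EN-\rho m).\tag{8}$$

*A maximal inequality.* Among $k$ i.i.d. records, let $\nu_k(J)$ count the exits in an interval $J$, or only the dropouts. If $p=\mathbb E\nu_1(I)$, then

$$\mathbb E\max_{k\le n}\ \sup_{J\subset I}|\nu_k(J)-\mathbb E\nu_k(J)|^4\lesssim np+(np)^2.\tag{9}$$

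To see this, condition on $\nu_n(I)$. DKW bounds the fourth moment of $\sup_J|\nu_n(J)-\nu_n(I)\mathbb E\nu_1(J)/p|$ by a constant times $\nu_n(I)^2$. Both $\mathbb E\nu_n(I)^2$ and $\mathbb E(\nu_n(I)-np)^4$ are $O(np+(np)^2)$, which settles $k=n$. The supremum is a submartingale in $k$, so Doob's inequality gives (9).

*A change of law.* The next lemma adapts Le Cam's contiguity argument (van der Vaart, 1998, Chapter 6) to a stopped sample. From now on $n=\lceil\rho m+m^{2/3}\rceil$.

**Lemma 2.** *Suppose a sequence of exact resamplers has $\mathbb EN=\rho m+O(\sqrt m)$.*

*(i) $\mathbb E|N-\rho m|=O(\sqrt m)$. In particular $n-2m^{2/3}\le N\le n$ with probability tending to one.*

*(ii) Let $P_m\ll P$ satisfy (A1), and let $L_m$ be the likelihood ratio of the first $n$ inputs. Suppose $L_m$ converges in law under $P$ to a variable of mean one. Then $\mathbb E[L_mf_m]-\mathbb E_{P_m}f_m\to0$ for uniformly bounded functions $f_m$ of the output.*

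*Proof.* By (7), $N-\rho m=V(t_0)/H(t_0)+Z(t_0)$ for $t_0\in\mathcal M$. The first term is non-negative, with mean $O(\sqrt m)$ by (8). Wald's second identity gives $\mathbb EZ(t_0)^2=O(m)$. This proves (i).

In (ii), the $L_m$ are non-negative and have the same mean as their limit, so they are uniformly integrable. Hence $\mathbb P_{P_m}(N>n)=\mathbb E[L_m\mathbf 1\{N>n\}]\to0$. On $\{N\le n\}$ the two expectations agree. □

Call a sequence of exact resamplers *minimising* if $\mathbb EN\le c_m+1/m$. By Theorem 1 and Lemma 1, Lemma 2 applies to the relay and to every minimising sequence.

### B.5 THEOREM 3: THE SQUARE-ROOT TERM

*Step 1 (exactness fixes the joint limit).* Take any sequence as in Lemma 2, and put $A_m=\tilde R_n/(H\sqrt m)$ and $B_m=\tilde K/(H_\lambda\sqrt m)$. Apply (9) to the block of $O(m^{2/3})$ inputs ending at $n$. With Lemma 2(i), this gives

$$Z/\sqrt m=rB_m-A_m+o_P(1)\quad\text{uniformly on }[0,\tau].$$

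By Donsker's theorem, $A_m$ and $B_m$ each converge to a continuous centred Gaussian process. Their covariances are $\rho(1/H(s\wedge t)-1)$ and $1/H_\lambda(s\wedge t)-1$. Let $(A,B)$ be a subsequential joint limit.

Use the tilt of B.3 with $\epsilon=m^{-1/2}$. By Taylor expansion, $L_m$ converges jointly with $(A_m,B_m)$ to $\exp(\zeta-\frac12\operatorname{Var}\zeta)$, where $\zeta=\sum_j\theta_jA(t_j)$. Under the tilt the outputs are i.i.d., so by (5) the finite-dimensional limit of $B_m$ is $B+\sum_j\theta_j\gamma(t_j,\cdot)$. Lemma 2(ii) gives

$$\mathbb E\big[e^{\zeta-\frac12\operatorname{Var}\zeta}f(B)\big]=\mathbb E f\Big(B+\sum_j\theta_j\gamma(t_j,\cdot)\Big)$$

for bounded continuous $f$ of finitely many coordinates. Taking complex exponentials for $f$ shows that $(A,B)$ is jointly Gaussian, with $\operatorname{Cov}(A(t),B(y))=\gamma(t,y)$. The limit is therefore the same for every such sequence of resamplers.

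*Step 2 (increments).* Put $\mathcal G=\rho B-A$ on $\mathcal M$, where $H_\lambda=\rho H$. For $s<t$ in $\mathcal M$, the increments of $A$ and of $\rho B$ both have variance
$$\rho\,[\,b_T(t)-b_T(s)+b_C(t)-b_C(s)\,].$$
By the formula for γ, their covariance is
$$\rho\,[\,b_T(t)-b_T(s)+b_C(\max(s,t/\lambda))-b_C(s)\,].$$
This proves (4).

*Step 3 (the two bounds).* Fix $t_0\in\mathcal M$. By (7) and (8),
$$\mathbb EN-\rho m\ge\mathbb E\sup_{t\in\mathcal M}\,(Z(t)-Z(t_0)).$$
The supremum is non-negative, so Fatou's lemma along a minimising sequence gives the lower bound.

For the relay $V$ has a zero, so (7) gives

$$\frac{N-\rho m}{\sqrt m}=\sup_{t\le\tau}\Big\{\frac{Z(t)}{\sqrt m}-\sqrt m\,(\rho-r(t))\Big\}.$$

Since $r$ and the limit of $Z/\sqrt m$ are continuous, the right side converges in law to $\max_{\mathcal M}\mathcal G$. Its positive part is uniformly integrable by (2), which gives the matching upper bound. □

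### B.6 THEOREM 4: THE CONSTANT AND CUBE-ROOT TERMS

Choose a time scale, a count scale and a drift as follows:

- in case (a), $\delta_m=1/m$, $\sigma_m=1$ and $\psi(x)=(d-u)|x|$ for $x\le0$;
- in case (b), $\delta_m=m^{-1/3}$, $\sigma_m=m^{1/3}$ and $\psi(x)=\kappa x^2/2$ for $x\in\mathbb R$.

In both cases $\sigma_m^2=m\delta_m$. In case (b), $r'(t_0)=0$ gives $u=d$.

Write $t=t_0+\delta_mx$, and let $I_w$ be the set of $t\in[0,\tau]$ with $|x|\le w$. Put $F=\rho H-H_\lambda=H(\rho-r)$. The local behaviour of $r$ and the uniqueness of $t_0$ give

$$mF(t)/\sigma_m\to v\psi(x)\ \text{ locally uniformly},\qquad m(\rho-r(t))\gtrsim\sigma_m|x|\ \text{ for }|x|\ge1.\tag{10}$$

*Step 1 (localising the relay).* Let $t^*$ be the last zero of $V$. By (7),

$$0\le V(t_0)/H(t_0)=Z(t^*)-Z(t_0)-m(\rho-r(t^*)).\tag{11}$$

Let $\Omega_m=\{N\le2\rho m\}$ and $\Xi(w)=\mathbf 1_{\Omega_m}\sup_{I_w}|Z-Z(t_0)|$. Write $D=\tilde K-\tilde R_N$, so that

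$$Z(t)-Z(t_0)=\frac{D(t)-D(t_0)}{H(t)}+D(t_0)\Big(\frac1{H(t)}-\frac1{H(t_0)}\Big).$$

On $I_w$, both $H$ and $H_\lambda$ vary by $O(\min(w\delta_m,1))$. Applying (9) to each term gives $\mathbb E\,\Xi(w)^4\lesssim w^2\sigma_m^4$ for $w\ge1$.

On $\Omega_m$, if $t^*\in I_{2w}\setminus I_w$, then (10) and (11) force $\Xi(2w)\gtrsim w\sigma_m$. This has probability $O(w^{-2})$. If instead $t^*\in I_w$, then $V(t_0)\le\Xi(w)$. Summing over dyadic shells and using Markov's inequality gives

$$\mathbb P(\Omega_m,\ t^*\notin I_w)\lesssim w^{-2},\qquad\mathbb P(\Omega_m,\ V(t_0)>w\sigma_m)\lesssim w^{-2}.\tag{12}$$

Also $V(t_0)\le N$, and $\mathbb E[N\mathbf 1_{\Omega_m^c}]\to0$ by (2). So $V(t_0)/\sigma_m$ is uniformly integrable for the relay.

By (8), the relay, and hence every minimising sequence, satisfies $\mathbb EN-\rho m=O(\sigma_m)$. Steps 2 and 3 apply to any sequence of exact resamplers with this property, at fixed $w$.

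*Step 2 (the events cancel).* Count exits in $[t_0,t)$ when $t\ge t_0$, and count exits in $[t,t_0)$ with a minus sign when $t<t_0$. Let $U_k(t)$ be this count for the dropouts among the first $k$ inputs, and $U'(t)$ the count for the output dropouts.

Output event times are almost surely distinct, so Lemma 1(ii) matches them with distinct input events. Hence $V(t_0)-V(t)$ differs from $U_N(t)-U'(t)$ only by unmatched input events. By Wald's identity, their expected number in $I_w$ is

$$\int_{I_w}h_T\,\big[(\mathbb EN-\rho m)H+mF\big]=O(\sigma_m\delta_m)=o(\sigma_m).$$

Put $\pi(t)=\int_{t_0}^tHh_C$ and $\pi_\lambda(t)=\int_{t_0}^tH_\lambda h_\lambda$, and define

$$X_m(x)=\frac{U_n(t)-n\pi(t)}{\sigma_m},\qquad X'_m(x)=\frac{U'(t)-m\pi_\lambda(t)}{\sigma_m}.$$

Three estimates hold uniformly on $I_w$:

- By Lemma 2(i) and (9), $U_N-N\pi=U_n-n\pi+o_P(\sigma_m)$.
- By Lemma 2(i), $(N-\rho m)\pi=O_P(\sqrt m\,\delta_m)=o_P(\sigma_m)$.
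- Differentiating $F$ gives $\rho\pi-\pi_\lambda=-F-\int_{t_0}^th_TF$. So by (10), $m(\rho\pi-\pi_\lambda)/\sigma_m\to-v\psi$.

Together they give

$$\frac{V(t_0)-V(t)}{\sigma_m}=X_m(x)-X'_m(x)-v\psi(x)+o_P(1).\tag{13}$$

Each of $X_m$ and $X'_m$ is a centred count of i.i.d. records in a shrinking window, and so has a standard functional limit. In case (b), the limits $X,X'$ are two-sided Brownian motions with variance rate $vd$. In case (a),
$$X(x)=vd|x|-\Pi(|x|),\qquad X'(x)=vu|x|-\Pi'(|x|),$$
where $\Pi,\Pi'$ are Poisson processes of rates $vd$ and $vu$.

*Step 3 (the dropouts are independent).* The argument is an asymptotic form of Basu's theorem on ancillary statistics. Let $(X,X')$ be a subsequential joint limit, and let $g$ be a step function with $|g|<1$. Define $P_m$ by multiplying $h_C$ on $I_w$ by $1+g_m$, where $g_m(t)=g(x)/\sigma_m$. Then

$$\log L_m=\int_{I_w}\log(1+g_m)\,dU_n-\int_{I_w}g_mh_CR_n\,dt.$$

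Replacing $R_n$ by $nH$ changes this by $O_P(\sqrt m\,\delta_m/\sigma_m)=o_P(1)$. Thus

$$\log L_m=\int\sigma_m\log(1+g/\sigma_m)\,dX_m+n\int_{I_w}\big(\log(1+g_m)-g_m\big)\,d\pi+o_P(1).$$

The second term tends to $vd\int(\log(1+g)-g)$ in case (a), and to $-\frac12vd\int g^2$ in case (b). So $L_m$ converges, jointly with $(X_m,X_m')$, to
$$e^{\int\hat g\,dX}\big/\,\mathbb Ee^{\int\hat g\,dX},$$
where $\hat g=\log(1+g)$ in case (a) and $\hat g=g$ in case (b).

The perturbation leaves $h_T$ unchanged and alters $h_\lambda$ only on $\lambda I_w$. For large $m$, that interval lies strictly to the right of $I_w$. By exactness, $X'_m$ then has the same law under $P_m$ as under $P$. Lemma 2(ii) yields

$$\mathbb E\big[e^{\int\hat g\,dX}f(X')\big]=\mathbb E\big[e^{\int\hat g\,dX}\big]\;\mathbb Ef(X')$$

for every bounded continuous $f$. Laplace transforms near zero determine the joint law of the increments of $X$, so $X$ and $X'$ are independent.

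*Step 4 (the constants).* The independent limits have no common jumps, so (13) gives

$$\sup_{t\in I_w}\frac{V(t_0)-V(t)}{\sigma_m}\ \Longrightarrow\ M_w:=\sup_{|x|\le w}\{X(x)-X'(x)-v\psi(x)\},$$

with $x\le0$ in case (a). Since $V\ge0$, the left side is at most $V(t_0)/\sigma_m$. Fatou's lemma, followed by $w\to\infty$, gives
$$\liminf_m\ \mathbb EV(t_0)/\sigma_m\ge\mathbb EM_\infty$$
along a minimising sequence.

For the relay, the left side equals $V(t_0)/\sigma_m$ whenever $t^*\in I_w$. Then (12) and uniform integrability give $\mathbb EV(t_0)/\sigma_m\to\mathbb EM_\infty$.

In case (a), $M_\infty=\sup_{y\ge0}(\Pi'(y)-\Pi(y))$. By gambler's ruin, $\mathbb P(M_\infty\ge k)=(u/d)^k$, so $\mathbb EM_\infty=u/(d-u)$.

In case (b), $M_\infty$ has the law of $\sup_x\big(\sqrt{2vd}\,W(x)-v\kappa x^2/2\big)$. Brownian scaling gives $\mathbb EM_\infty=\mu\,(4vd^2/\kappa)^{1/3}$.

Substituting these values in (8) proves the theorem. □
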